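\documentclass[aps,prl,onecolumn,10pt,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\large\bf Universal Statistics of Ostwald Ripening from Power-Law Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Extreme values, selected values and the sizes of coarsening particles are all governed by the tail of an initial distribution. Power laws are the delicate case: they form a separate universality class for extremes, and they blow up under selection. Here we determine their fate in the Lifshitz-Slyozov-Wagner (LSW) model of diffusion-limited ripening. We consider unbounded initial volumes whose tail satisfies $T(\lambda v)\le\lambda^{-\alpha}T(v)$ for some $\lambda,\alpha>1$ and all large $v$. For such data we prove that the sizes converge to the classical LSW law if and only if the \emph{logarithm} of the initial volume is in the Gumbel domain of attraction. The same condition is necessary and sufficient for the mean radius to be asymptotic to a positive multiple of $t^{1/3}$. In particular every regularly varying tail with exponent $\alpha>1$ is attracted to the LSW law. No smallness or smoothness is assumed.
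\end{abstract}

\maketitle

\paragraph{\textbf{Introduction.}}
In 1961 Lifshitz and Slyozov \cite{LS} and Wagner \cite{W} predicted that particles competing for a conserved volume forget how they were prepared. When growth is limited by diffusion, the mean radius should increase like $t^{1/3}$ and the rescaled radii should approach one explicit law. It was later understood that this cannot hold for all initial data, and that the outcome depends on the distribution of the very largest particles \cite{GMS,NP}.

Smerlak and Youssef \cite{SY} placed this phenomenon next to two others: the Fisher-Tippett-Gnedenko theory of extremes \cite{dHF}, and their own theory of selected values (see also \cite{S}). In all three, a tail is supposed to determine a universal shape. Power laws put this analogy to the test. For extremes they make up the Fr\'echet class, with a different limit for each exponent. Under selection they blow up in finite time, and they are set aside in \cite{SY} for that reason. What do they do under ripening? More generally, which unbounded populations obey the LSW prediction?

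The rigorous theory has mostly dealt with bounded sizes. Niethammer and Pego \cite{NP} showed that regular variation at the end-point is necessary for convergence to the non-classical self-similar profiles. Niethammer and Vel\'azquez \cite{NV} proved local stability theorems, including one for the classical profile. Coarsening bounds and weak forms of global stability are due to Conlon \cite{C} and to Conlon and Niethammer \cite{CN}. Conlon and Dabkowski \cite{CD} obtained a global stability theorem for subcritical data, viewing the dynamics as a delay equation. For unbounded sizes the closest work is that of Vel\'azquez \cite{V}. Using multiple-scale asymptotics near the self-similar solution, and the Schwarzian derivative, he described how large particles leak into the bulk, and he gave examples which are not self-similar. We know of no earlier global convergence theorem for power-law tails.

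The difficulty is a feedback loop. If the tail of the volume is $v^{-\alpha}$, the particles that dissolve at time $t$ were first reached by the growing bulk at time $t^{1/\alpha}$. Any fluctuation of the bulk at that earlier time is imprinted on their spacings, and is played back when they become the bulk themselves. Each epoch is thus driven by a distant ``parent'' epoch, with no small parameter. In this paper we show that the loop is nevertheless an averaging operation which loses its memory. This yields an exact criterion for convergence, for unbounded data with a margin of integrability.

\paragraph{\textbf{The Lifshitz-Slyozov argument.}}
In suitable units a particle of radius $R$ has volume $v=R^3$, and $a=R^2$ obeys
\begin{equation}\label{ode}
\dot a=\theta(t)-a^{-1/2}
\end{equation}
until it reaches $0$, where it stays. The initial volume is a random variable $V>0$ with finite mean and unbounded support. A \emph{solution} is a locally bounded function $\theta\ge0$ for which $\langle R_t^3\rangle=\langle V\rangle$ at all times.\footnote{For well-posedness see \cite{NP2}. Our statements apply to any solution.} Let $N(t)=\mathbb P(R_t>0)$, and let $\bar R(t)=\langle R_t\rangle/N(t)$ be the mean radius of the survivors. Since $\dot v=\frac32(\theta v^{1/3}-1)$, conservation of volume gives $\theta=1/\bar R$ almost everywhere.

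Put $\tau=\ln t$, $R_*=(3t/4)^{1/3}$ and $p=a/R_*^2$. Then
\begin{equation}\label{scaled}
\frac{dp}{d\tau}=X(p)+\frac43\Big(\theta R_*-\frac32\Big),\qquad X(p)=2-\frac43p^{-1/2}-\frac23p,
\end{equation}
and $X<0$ except for a double zero at $p=1$. The argument of \cite{LS} shows that \emph{if} $\theta R_*$ has a finite limit, the limit is $3/2$. With a larger limit, a positive fraction of the particles would stay above $p=1$ and carry a volume of order $t$. With a smaller one, $dp/d\tau\le-c$ eventually. As $a(t)\le a(0)+Ct^{2/3}$, the survivors at time $t$ would then have $V\ge ct$ and $v\le CV$, so their total volume would tend to zero.

The value $3/2$ leads to the LSW law for $y=R/R_*$, whose tail function is
\begin{equation}\label{LSW}
T_*(y)=\exp\Big(-\int_0^y\frac{3\eta^2\,d\eta}{(1-\eta)^2(2+\eta)}\Big)=\frac{e^{-y/(1-y)}}{(1-y)^{5/3}(1+y/2)^{4/3}}\qquad(0\le y<1),
\end{equation}
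with $T_*(y)=0$ for $y\ge1$. The argument does not tell us whether $\theta R_*$ converges. That depends on the tail of $V$.

\paragraph{\textbf{Assumptions and definitions.}}
Let $T(v)=\mathbb P(V>v)$. We label particles by their logarithmic rank $s>0$, which has density $e^{-s}$. Particle $s$ has initial volume $e^{\phi(s)}=\inf\{v:T(v)\le e^{-s}\}$, and $\phi(s)\to\infty$. Atoms are allowed. Two conditions play a role.
\begin{itemize}
\item \textit{Integrability margin.} For some $\lambda>1$ and $\alpha>1$,
\begin{equation}\label{M}
T(\lambda v)\le\lambda^{-\alpha}T(v)\quad\text{for all large }v.
\end{equation}
With $\rho_0=1/\alpha<1$, iteration gives
\begin{equation}\label{M2}
\phi(s+x)-\phi(s)\le\rho_0x+\ln\lambda\quad\text{for large $s$ and all }x\ge0.
\end{equation}
\item \textit{Gumbel condition.} The variable $\ln V$ is in the Gumbel max-domain of attraction. By \cite[Thm.~1.1.6]{dHF} this means that, for some positive function $\rho(s)$,
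\begin{equation}\label{G}
\frac{\phi(s+x)-\phi(s)}{\rho(s)}\underset{s\to\infty}{\longrightarrow}x\quad\text{for all real }x.
\end{equation}
The convergence is locally uniform, and \eqref{M2} then forces $\limsup\rho(s)\le\rho_0$.
\end{itemize}
We fix $\rho_1\in(\rho_0,1)$. The letters $c,C$ denote positive constants which may depend on the given solution, and $\asymp$ means equality up to such constants. We use $t$ and $\tau$ interchangeably as arguments.

\paragraph{\textbf{Limiting distribution.}}
Our result is the following.

\begin{theorem}
Let $V$ have unbounded support and satisfy \eqref{M}. For any solution, the following are equivalent.
\begin{enumerate}
\item[(i)] $\bar R(t)/t^{1/3}$ has a finite positive limit.
\item[(ii)] For all $y\ge0$, $\;t\,\mathbb P(R_t>yR_*(t))\to n_*T_*(y)$, where $n_*=4\langle V\rangle/\big(9\int_0^1y^2T_*(y)\,dy\big)$.
\item[(iii)] $\ln V$ is in the Gumbel domain of attraction.
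\end{enumerate}
In particular (i) and (ii) hold whenever $T$ is regularly varying with index less than $-1$.
\end{theorem}

For the last assertion, regular variation with index $-\alpha'<-1$ gives \eqref{M} for any $\alpha\in(1,\alpha')$, and \eqref{G} with $\rho(s)=1/\alpha'$. Also (ii) implies (i), since conservation of volume makes the rescaled radii of the survivors uniformly integrable.

The main implication is (iii)$\Rightarrow$(ii), and we assume \eqref{M} and \eqref{G} until it is proved. There are four steps. We first extract scaling limits and attach a parent to each. Next we find a quantity which obeys a maximum principle in the frame of a moving particle. We use it to show that spacings cannot degenerate from one generation to the next. Finally we turn it into an exact averaging formula and let the number of generations tend to infinity.

\paragraph{Distortion of the flow.}
Call any positive solution of \eqref{ode} a trajectory. The mean field $\theta$ cancels from differences, just as mean fitness cancels from frequency ratios under selection. For two trajectories $a,a'$, and for the derivative $b$ of $a$ with respect to a label,
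\begin{equation}\label{gap}
\partial_t\ln|a-a'|=\frac1{RR'(R+R')},\qquad\partial_t\ln b=\frac1{2R^3}.
\end{equation}
Since $\frac12(R^{-3}+R'^{-3})\ge(RR')^{-3/2}\ge2/(RR'(R+R'))$,
\begin{equation}\label{I}
I=\frac{bb'}{(a-a')^2}\quad\text{is nondecreasing in time.}
\end{equation}
The integral of $I$ over two disjoint intervals of labels is the logarithm of a cross-ratio of the four end-points, which is therefore nondecreasing too.

Let $\Psi_t$ map $a(0)$ to $a(t)$ on the half-line of surviving sizes. Its Schwarzian derivative has time derivative $\frac{15}8a^{-7/2}\Psi_t'^2>0$. So $(\Psi_t')^{-1/2}$ is concave and, being positive on a half-line, nondecreasing. This gives a Koebe-type estimate, as in one-dimensional dynamics \cite{dMvS}: for surviving initial sizes $a_0<a_1<a_2$,
\begin{equation}\label{koebe}
\Big(\frac{a_1-a_0}{a_2-a_0}\Big)^2\le\frac{\Psi_t'(a_2)}{\Psi_t'(a_1)}\le1.
\end{equation}
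Finally, the map $v(0)\mapsto v(t)$ is concave on survivors, because $\dot v$ is concave in $v$.

\begin{lemma}\label{apriori}
Let $\sigma(t)=-\ln N(t)$. For large $t$ we have $\sigma=\ln t+O(1)$, $\theta\asymp t^{-1/3}$, and $v(t,\sigma+x)\le Cte^{\rho_1x}$ for all $x\ge0$. For fixed $0<x<x'$, both $a(t,\sigma+x)$ and $a(t,\sigma+x')-a(t,\sigma+x)$ are of exact order $t^{2/3}$.
\end{lemma}

\begin{proof}
Conservation of volume gives $v(t,s)\le\langle V\rangle e^s$. If $\sigma$ were bounded, two particles of different sizes would survive forever with bounded sizes, while their gap would grow exponentially by \eqref{gap}. So $\sigma\to\infty$.

By \eqref{G}, the increments of $e^{\phi(s+\cdot)}$ over any two fixed intervals are comparable for large $s$, and likewise for $e^{2\phi(s+\cdot)/3}$. The ratio of consecutive unit increments of $e^\phi$ is eventually below $e^{\rho_1}$. Fix $\epsilon>0$. Concavity, applied to the labels $\sigma+\epsilon/2$, $\sigma+\epsilon$ and $\sigma+x$, gives $v(t,\sigma+x)\le C_\epsilon e^{\rho_1x}v(t,\sigma+\epsilon)$. Integrating against $e^{-s}ds$ shows that $v(t,\sigma+\epsilon)$ is of exact order $e^\sigma$, and hence $\theta\asymp e^{-\sigma/3}$. As $\dot v\ge-3/2$, it takes a time at least $c_\epsilon e^\sigma$ for $\sigma$ to increase by more than $\epsilon$.

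Let $t_j=\inf\{t:\sigma(t)\ge j\}$ for large integers $j$. Then $|\sigma(t_j)-j|\le1/8$ and $\Delta_j=e^{-j}(t_{j+1}-t_j)\ge c$. Put
\[
G_j=e^{-2j/3}\,[a(t_j,j+3)-a(t_j,j+\tfrac12)]\in(0,C].
\]
By \eqref{koebe}, with $a_0$ the initial size of particle $j+\frac14$, the gap between $j+3$ and $j+4$ at time $t_j$ is at least $cG_je^{2j/3}$. So \eqref{gap} gives $G_{j+1}\ge cG_je^{c\Delta_j}$.

During $[t_j,t_{j+1}]$ particle $j+3$ stays above some $c_1e^{2j/3}$, while particle $j+\frac12$ vanishes. Until the latter falls to half that level, their gap grows at logarithmic rate at most $Ce^{-j}$. Hence $G_je^{C\Delta_j}\ge c$. Together these inequalities give $G_{j+1}\ge cG_j^{1-c'}$ with $0<c'<1$. So $G_j$ is bounded below, and then $\Delta_j$ is bounded above. Thus $t_j\asymp e^j$. The gap between $j+3$ and $j+4$ is of order $t^{2/3}$ throughout $[t_j,t_{j+1}]$, and \eqref{koebe} transfers this to the other gaps.
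\end{proof}

\paragraph{Scaling limits and their parents.}
Given $s_n\to\infty$, set
\[
a_n(t,s)=e^{-2s_n/3}a(e^{s_n}t,s_n+s),\qquad\theta_n(t)=e^{s_n/3}\theta(e^{s_n}t).
\]
These again satisfy \eqref{ode}. Along a subsequence $\rho(s_n)\to\rho\in[0,\rho_0]$, and $\int_0^t\theta_n$ converges locally uniformly to the primitive of some $\theta\asymp t^{-1/3}$. By \eqref{G} the initial sizes, affinely normalized, converge to $q(s)=e^{2\rho s/3}$, or to $q(s)=s$ if $\rho=0$.

For fixed $t$ and $s>\ln t+C$, the correspondingly normalized functions $(\Psi')^{-1/2}$ are concave, and they are locally bounded above and below by Lemma~\ref{apriori} and \eqref{koebe}. Along a further subsequence, $a_n(t,\cdot)$ therefore converges there to a $C^1$ function of $q(s)$ with positive derivative. We arrange this for a sequence of times tending to $0$, and continue to later times by \eqref{ode}. Convergence persists after a particle vanishes, because
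\begin{equation}\label{small}
\text{a particle with $a\le ct^{2/3}$, for small enough $c$, shrinks until it vanishes.}
\end{equation}
We call the result a \emph{scaling limit}, and write it again as $a(t,s)$, now with $t>0$ and $s\in\mathbb R$. Its particles are called \emph{outgoing}. All scaling limits have the following properties, with the same constants.

\begin{itemize}
\item[(A)] We have $a>0$ exactly for $s>\sigma(\tau)$, where $|\sigma(\tau)-\tau|\le C_0-1$ for some $C_0\ge2$. The function $a$ is continuous in $s$, and $b=\partial_sa>0$ for $s>\sigma$. Moreover $\int a^{3/2}e^{-s}ds=\langle V\rangle$, the field $\theta$ is continuous, and $a^{3/2}\ge ct\min(s-\sigma,1)$.

Indeed, continuity in $s$ follows from \eqref{small}. The volume passes to the limit by dominated convergence, as $\rho_1<1$, so again $\theta=1/\bar R$. This is continuous because, by \eqref{gap}, distinct particles vanish at distinct times. The lower bound holds because $a^{3/2}$ is a concave function of $e^{\rho s}$ (of $s$ if $\rho=0$) on $s>\sigma$.

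\item[(B)] The \emph{top} $A(t)=\lim_{s\to\infty}a(t,s)$ is a trajectory, and $A\asymp t^{2/3}$. For $1\le s-\sigma\le D$ we have $b\asymp A-a\asymp t^{2/3}$, with constants depending on $D$.

Indeed, $a^{3/2}\le Ct^{1-\rho_1}e^{\rho_1s}\to0$ as $t\to0$, so $a\le\int_0^t\theta\le Ct^{2/3}$. The rest follows from Lemma~\ref{apriori} and \eqref{koebe}.

\item[(C)] For $r\in\mathbb R$, define the \emph{incoming} particle $r$ as the trajectory with $a(0)=e^{2r/3}$, and let $b=\partial_ra$. By \eqref{ode} and \eqref{gap},
\[
A+e^{2r/3}\le a\le e^{2r/3}+Ct^{2/3},\qquad b\ge\tfrac23e^{2r/3}.
\]
For $\tau\le r+D$ we have $b\asymp a-A\asymp e^{2r/3}$, with constants depending on $D$.
\end{itemize}

Thus the incoming particle $r$ meets the bulk near $\tau=r$, and the outgoing particle $s$ vanishes near $\tau=s$. Let $I^-(s,s')$ be the infimum over time of \eqref{I} for two outgoing particles. Let $I^+(r,r')$ be the supremum over time for two incoming ones.

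Along a further subsequence, the sequence $\phi(s_n)\to\infty$ defines a second scaling limit. We call it a \emph{parent} of the first and mark its quantities with a tilde. By \eqref{G}, particle $s_n+s$ converges on the parent's scale to the incoming particle $\rho s$. By \eqref{M2} we have $s_n-\phi(s_n)\to\infty$, so every time of the parent precedes every time of the child. Passing to the limit in the monotonicity of cross-ratios, and shrinking the two intervals to points, we get
\begin{equation}\label{parent}
I^-(s,s')\ge\rho^2\,\tilde I^+(\rho s,\rho s')\quad\text{if }\rho>0,\qquad I^-(s,s')\ge(s-s')^{-2}\quad\text{if }\rho=0.
\end{equation}
In the second case the comparison is with the initial time.

\paragraph{The frame of a moving particle.}
In a scaling limit, fix a reference trajectory $P(t)$. Define a clock $H$ and a function $u$, up to an additive constant, by
\[
dH=\tfrac12P^{-3/2}dt,\qquad u=\ln P-H.
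\]
While $P\asymp t^{2/3}$, we have $dH\asymp d\tau$ and $u$ is uniformly Lipschitz. For a particle with size $a$ and derivative $b$ put
\[
g=P-a,\qquad z=g/P,\qquad y=\sqrt{1-z},\qquad\beta=b/P,\qquad k=e^Hb/g^2=e^{-u}\beta/z^2.
\]
Then \eqref{gap} becomes
\begin{equation}\label{frame}
\partial_H\ln|g|=1+f(z),\qquad\partial_H\ln b=1+f(z)+zf'(z),\qquad f(z)=\frac2{y(1+y)}-1.
\end{equation}
On $z<1$ we have $f(z)=\frac34z+O(z^2)$ near $0$, $f(-\infty)=-1$, and
\[
yzf(z)=(1-y)^2(2+y),\qquad f'(z)=\frac{1+2y}{y^3(1+y)^2},\qquad\chi(z)\equiv\frac{zf'(z)}{f(z)}=\frac{1+2y}{y^2(2+y)}.
\]
So $f$ is increasing and convex, and $\chi'>0$.

For a constant $M$ let $\zeta=ze^{u-M}$. As long as $\zeta<1$, define the positive quantity
\begin{equation}\label{Q}
Q_M=\frac gb\,f(\zeta)=\frac{f(\zeta)}\zeta\,\frac{e^{-M}}k.
\end{equation}
From \eqref{frame} we obtain the key identity
\begin{equation}\label{key}
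\partial_H\ln|\zeta|=f(z),\qquad\partial_H\ln Q_M=f(z)\,[\chi(\zeta)-\chi(z)]=w\,(u-M),
\end{equation}
where
\begin{equation}\label{w}
w=f(z)\int_0^1z_\mu\,\chi'(z_\mu)\,d\mu>0,\qquad z_\mu=ze^{\mu(u-M)}.
\end{equation}
In particular $Q_M$ is nonincreasing while $u\le M$, for particles on either side of $P$.

Conservation of volume has a matching form. We have $\partial_Ha=P\,[\partial_Hu+y^2-zf(z)]$. Integration by parts gives $\int y^3e^{-s}ds=\frac32\int y\beta e^{-s}ds$, all integrals being over the outgoing particles $s>\sigma$. Hence
\begin{equation}\label{vol}
\partial_Hu\int y\,e^{\tau-s}ds=\int y\,\big[zf(z)-\tfrac32\beta\big]\,e^{\tau-s}ds.
\end{equation}
Note that $zf(z)=\beta Q_M$ when $M$ is the current value of $u$.

\paragraph{Spacings do not degenerate.}
The next lemma trades an incoming particle for an outgoing one. The loss must tend to zero, since it will be incurred in every generation.

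\begin{lemma}\label{exchange}
Let $K$ be large, $r\in\mathbb R$ and $J=[r-2K^3,r+2K^3]$. Let $P$ be an outgoing particle with label at least $r+3K^3$, or an incoming one with label at most $r-3K^3$. Let $k_0$ be the infimum, over $\tau\in J$, of $I$ between $P$ and the living outgoing particles with $|s-r|<3K^3$. Then at $\tau=r+K$ the value of $I$ between $P$ and the incoming particle $r$ is at least $(1-C/K)k_0$.
\end{lemma}

\begin{proof}
We may assume $k_0>0$. On $J$ we have $P\asymp t^{2/3}$. Normalize $H$ so that $e^H$ is the derivative of $P$ with respect to its label. Then $I$ between $P$ and another particle equals $k$. For the outgoing particle $s=\tau+C_0$, (B) gives $\beta\le C$ and $z\ge c$. So $e^{-u}\ge ck_0$ on $J$. We first improve this to
\begin{equation}\label{sharp}
e^{-u(\tau_0)}\ge2k_0(1-C/K)\quad\text{for }|\tau_0-r|\le K.
\end{equation}

Suppose that $e^{-u(\tau_0)}<2k_0$, so that $u\le u(\tau_0)+C$ on $J$. Let $\tau_1$ maximize $u(\tau)+\tau/K^2$ on $[\tau_0-K^3,\tau_0]$. Then $\tau_0-\tau_1\le CK^2$, $u(\tau_1)\ge u(\tau_0)$ and $\partial_Hu(\tau_1)\ge-C/K^2$. Moreover $u\le M\equiv u(\tau_1)+1/K$ on $[\tau_1-K,\tau_1]$.

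Take an outgoing particle with $\sigma(\tau_1)<s\le\tau_1+K$. On $[\tau_1-K,\tau_1]$ it has $0<\zeta\le z<1$ and $\partial_H\ln\zeta\ge\frac34\zeta$, so $\zeta(\tau_1-K)\le C/K$. By \eqref{Q} and \eqref{key},
\[
Q_M(\tau_1)\le Q_M(\tau_1-K)\le\bar Q\equiv(\tfrac34+C/K)\,e^{-M}/k_0.
\]
At time $\tau_1$ we have $z-\zeta\le1/K$, and therefore
\[
yzf(z)\le y\beta\bar Q+yf'(z)/K\le y\beta\bar Q+C/(Ky^2).
\]
By (A), $\int y^{-2}e^{\tau_1-s}ds\le C$. The particles $s>\tau_1+K$ contribute at most $Ce^{-K}$ to the right side of \eqref{vol}. Thus \eqref{vol} gives
\[
-C/K\le(\bar Q-\tfrac32)\int_{\sigma}^{\tau_1+K}y\beta\,e^{\tau_1-s}ds.
\]
The integral is at least $c$ by (B). So $\bar Q\ge\frac32-C/K$, which proves \eqref{sharp}.

Now let $M$ be the maximum of $u$ on $[r-K,r+K]$ and follow the incoming particle $r$, for which $z\le\zeta<0$ on this interval. At $\tau=r-K$, (C) and $|f(\zeta)|<1$ give $Q_M\le|g|/b\le\frac32+Ce^{-2K/3}$. At $\tau=r$ we have $|\zeta|\le C$, and afterwards $\partial_H\ln|\zeta|\le f(\zeta)\le-c|\zeta|$. So $|\zeta(r+K)|\le C/K$. Since $Q_M$ has not increased, \eqref{Q} yields $k\ge\frac12e^{-M}(1-C/K)$ at $\tau=r+K$. We conclude by \eqref{sharp}.
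\end{proof}

\begin{lemma}\label{lower}
In every scaling limit, $I^\pm(s,s')\ge c\,(s-s')^{-2}$ for all $s\ne s'$.
\end{lemma}

\begin{proof}
Let $j(D)$ be the infimum of $\min\{1,(r-r')^2I^+(r,r')\}$ over all scaling limits and all $0<|r-r'|\le D$. It is positive, because $I=(3\sinh\frac{r-r'}3)^{-2}$ at $t=0$. By \eqref{parent},
\begin{equation}\label{jminus}
(s-s')^2I^-(s,s')\ge j(\rho_0|s-s'|).
\end{equation}

Let $d=r'-r$ be large and $K=d^{1/4}$. Apply Lemma~\ref{exchange} at $r'$, with $P$ the incoming particle $r$. This bounds $I^+(r,r')$ below by values of $I$ between the incoming particle $r$ and outgoing particles $s'$ with $|s'-r'|<3K^3$. These values are taken after time $r+K$, so by \eqref{I} we may replace them by their values at $r+K$. Apply Lemma~\ref{exchange} again, at $r$, with $P$ the outgoing particle $s'$. We obtain
\[
I^+(r,r')\ge(1-C/K)^2\inf\{I^-(s,s'):|s-r|<3K^3,\ |s'-r'|<3K^3\}.
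\]
With \eqref{jminus} this gives $d^2I^+(r,r')\ge(1-Cd^{-1/4})\,j(\rho_1d)$. Hence $j(D)\ge(1-CD^{-1/4})\,j(\rho_1D)$ for large $D$. The losses are summable along a geometric sequence, so $\inf j>0$.
\end{proof}

\paragraph{The imprint is transmitted exactly.}
From now on the reference trajectory is the top, $P=A$. Define the \emph{depth} of a particle as $x=s-\tau$ if it is outgoing and $x=\tau-r$ if it is incoming. At depths $x\ge C_0$, $z$ stays in a fixed compact subset of $(-\infty,1)$, so that $f'(z)\asymp1$ and $|f(z)|\asymp|z|$.

\begin{lemma}\label{decay}
At depth $x\ge C_0$, along any outgoing or incoming trajectory,
\begin{equation}\label{zbounds}
\beta\le C,\qquad c/x\le|z|\le Cx^{-c},\qquad\int_x^\infty z^2\,dx'\le Cx^{-c}.
\end{equation}
As $x\to\infty$, $k$ converges to $\frac12e^{-\kappa^-(s)}$ or $\frac12e^{-\kappa^+(r)}$ respectively, where $\kappa^\pm$ are continuous. Moreover
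\begin{equation}\label{log}
|\kappa^\pm(\tau)-u(\tau)|\le C,\qquad|u(\tau)-u(\tau')|\le C+\ln(1+|\tau-\tau'|),
\end{equation}
and a scaling limit is related to its parent by
\begin{equation}\label{inherit}
\kappa^-(s)=\tilde\kappa^+(\rho s)+\mathrm{const}.
\end{equation}
\end{lemma}

\begin{proof}
We start with the bound $\beta\ge c/x^2$. It follows from (B) and (C) for $x\le C_0+1$. At greater depth, let $s_1=\tau+C_0$. By (B), $\beta$ is comparable to $I$ between the given particle and the outgoing particle $s_1$. For an outgoing particle, Lemma~\ref{lower} gives the bound. For an incoming particle $r$, this $I$ is at least its value at time $r$. By (C) that value is comparable to $\beta$ of particle $s_1$ at time $r$, which we have just bounded below by $c/x^2$.

Let $h=b/|g|=\beta/|z|$. By \eqref{frame}, $h$ decreases with depth along a trajectory, at the rate $|\partial_Hh|=\beta f'(z)\ge c/x^2$. Since $h>0$, and $h\asymp1$ at depth $C_0$, we get $c/x\le h\le C$. In particular $\beta\le C$. At fixed time, $h$ and $\beta$ are the rates at which $\ln|z|$ and $|z|$ decrease with depth. Integrating gives the two bounds on $|z|$. Along a trajectory $|\partial_H\ln h|\asymp|z|$, so $\int_{C_0}^x|z|\,dx'\le C\ln x$. Summing over dyadic intervals gives the last bound in \eqref{zbounds}.

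By \eqref{frame}, $\partial_H\ln k=zf'-f=O(z^2)$. So $k$ converges, locally uniformly in the label, and it varies by a bounded factor over all depths $x\ge C_0$. Since $k=e^{-u}h/|z|$ and $c/x\le h/|z|\le Cx$, we obtain \eqref{log}.

For an increasing $C^1$ function $Y$ write $I[Y](s,s')=Y'(s)Y'(s')/(Y(s)-Y(s'))^2$. This is unchanged by M\"obius transformations of $Y$. As $k$ is the derivative of $e^H/g$ with respect to the label, $I^\pm=I[Y^\pm]$, where $Y^\pm$ is a primitive of $e^{-\kappa^\pm}$. By Lemma~\ref{lower} the integral of $I[Y^\pm]$ over $(-\infty,-1)\times(1,\infty)$ diverges. This integral is the logarithm of a cross-ratio, and it would be finite if $Y^\pm$ had a finite limit at either end. So $Y^\pm$ maps $\mathbb R$ onto $\mathbb R$.

If $\rho>0$ we can thus write $Y^-(s)=\Phi(\tilde Y^+(\rho s))$, with $\Phi$ defined on all of $\mathbb R$. If $\rho=0$ put $\Phi=Y^-$. In both cases \eqref{parent} says that $I[\Phi](\xi,\xi')\ge(\xi-\xi')^{-2}$. Let $\xi<\xi'$. Integrating over $(\xi',\infty)$ in the second variable, or over $(-\infty,\xi)$ in the first, gives
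\[
\frac{\Phi(\xi')-\Phi(\xi)}{\xi'-\xi}\le\min\{\Phi'(\xi),\Phi'(\xi')\}.
\]
So the slope on the left is nonincreasing in $\xi$ and nondecreasing in $\xi'$. Hence $\Phi$ is both concave and convex. It is affine, and \eqref{inherit} follows.
\end{proof}

\paragraph{Entry and exit are averages.}
With these bounds we can integrate \eqref{key} over the whole life of a particle. The resulting weights depend on the solution, but only their positivity and uniform bounds will matter.

\begin{lemma}\label{average}
There is $\delta\in(0,1)$ such that every scaling limit has probability kernels $\pi_r$ and $\nu_\tau$ with
\[
\kappa^+(r)=\int u\,d\pi_r,\qquad u(\tau)=\int\kappa^-\,d\nu_\tau,\qquad\int|\tau-r|^\delta\,\pi_r(d\tau)\le C,\qquad\int|s-\tau|^\delta\,\nu_\tau(ds)\le C.
\]
For each $D$, the density of $\pi_r$ is at least $c_D>0$ on $[r-D,r+D]$.
\end{lemma}

\begin{proof}
Let $x\ge x_0\ge C_0$, and suppose $\zeta(x_0)$ lies in a fixed compact subset of $(-\infty,1)$. By \eqref{key}, $\ln|\zeta|$ decreases with depth at a rate comparable to $|z|\ge c/x$. So $|\zeta(x)|\le C(x_0/x)^c$ and $\int_x^\infty|z\zeta|\,dx'\le C|\zeta(x)|$. As $w\le C|z|(|z|+|\zeta|)$, \eqref{zbounds} gives
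\begin{equation}\label{tail}
\int_x^\infty w\,dx'\le C(x_0/x)^c.
\end{equation}
Also $\zeta\to0$, so by \eqref{Q} the limit of $Q_M$ at infinite depth is $\frac32e^{\kappa^\pm-M}$. We take $\delta$ smaller than the exponent in \eqref{tail}.

\emph{Entry.} Follow the incoming particle $r$ with $M=\kappa^+(r)$, so that $Q_M\to\frac32$ as $\tau\to\infty$. For $\tau\le r$ we have $|z|\asymp e^{2(r-\tau)/3}$ by (C), hence $|z_\mu|\ge ce^{(r-\tau)/2}$ by \eqref{log}. As $\tau\to-\infty$ we therefore have $f(\zeta)\to-1$, while $g/b\to-\frac32$. So $Q_M\to\frac32$ at that end as well, and \eqref{key} gives
\[
\int_{-\infty}^\infty w\,(u-\kappa^+(r))\,dH=0.
\]
Since $|z\chi'(z)|\le C/|z|$ for $z<0$, we have $w\le Ce^{-(r-\tau)/2}$ for $\tau\le r$. The other tail is controlled by \eqref{tail}. On $|\tau-r|\le D$, $z$ and $\zeta$ lie in a compact subset of $(-\infty,0)$ depending only on $D$, so $w$ is bounded above and below. Normalizing $w\,dH$ gives $\pi_r$.

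\emph{Exit.} Fix $\tau$ and take $M=u(\tau)$. For a living outgoing particle $s$, write $Q$ and $y$ for the values of $Q_M$ and $y$ at time $\tau$. At earlier times $0<\zeta\le z(\tau)<1$, so \eqref{key} gives
\begin{equation}\label{lnQ}
\ln\tfrac23Q=\kappa^-(s)-u(\tau)+\int_{-\infty}^\tau w\,[u(\tau')-u(\tau)]\,dH(\tau').
\end{equation}
Depths beyond $x_0=\max(C_0,s-\tau)$ are controlled by \eqref{tail}.

If $s-\tau<C_0$ we must also bound the weight of the interval $[s-C_0,\tau]$. There $\zeta\ge c$ by (B), and $1-z\ge cy^2$ by \eqref{small}. We have $\chi'(z_\mu)\le C(1-z_\mu)^{-2}$ and $z_\mu\le(1-\mu)z+\mu\zeta$. Hence $w\le Cf(z)/((1-z)(1-\zeta))$. Since $f(z)\,dH=d\ln\zeta$,
\begin{equation}\label{shallow}
\int_{s-C_0}^\tau w\,dH\le Cy^{-2}\ln(2/y).
\end{equation}

The integrand on the right of \eqref{vol} is $y\beta\Lambda e^{\tau-s}\ln\frac23Q$, where $\Lambda$ is the logarithmic mean of $Q$ and $\frac32$ and lies between them. We have $y\beta\Lambda\le yzf(z)+\frac32y\beta\le C(1+y\beta)$, and $y\beta\Lambda\ge c$ for $1\le s-\sigma\le2$. The product of $1+y\beta$ with the bound \eqref{shallow} has a bounded integral over $\sigma<s<\tau+C_0$, because $y^3\ge c(s-\sigma)$ there and $\beta\,ds=2y\,dy$. Substituting \eqref{lnQ} into \eqref{vol} therefore gives
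\[
\frac{du}{d\tau}=\int[u(\tau')-u(\tau)]\,m_\tau(d\tau')+\int[\kappa^-(s)-u(\tau)]\,m'_\tau(ds).
\]
Here $m_\tau$ and $m'_\tau$ are positive measures whose masses and $\delta$-moments about $\tau$ are at most $C$, and $m'_\tau$ has mass at least $c$.

Solve this linear equation from $\tau=-\infty$ by variation of constants. The boundary term vanishes by \eqref{log}. This expresses $u(\tau)$ as an average of values of $u$ and $\kappa^-$, with $\delta$-moment at most $C$ and with weight at least $c$ on $\kappa^-$. Substituting the formula into itself defines a random walk which stops, on a value of $\kappa^-$, with probability at least $c$ at each step. As $|\cdot|^\delta$ is subadditive, its total displacement has $\delta$-moment at most $C/c$. By \eqref{log}, the contribution of the walks which have not yet stopped tends to zero. The law of the stopping point is $\nu_\tau$.
\end{proof}

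\paragraph{Loss of memory.}
We can now prove (iii)$\Rightarrow$(ii). Take a scaling limit, a parent of it, a parent of that, and so on, and let $u_0,u_1,\dots$ be their functions $u$. Applying $\nu$, \eqref{inherit} and $\pi$ in turn, $n$ times, we get
\begin{equation}\label{chain}
u_0(\tau)=c_n+\mathbb E\,u_n(Z_n),\qquad\mathbb E|Z_n|^\delta\le\rho_0^{n\delta}|\tau|^\delta+C.
\end{equation}
Here $Z_n$ is a Markov chain started at $\tau$, and $c_n$ does not depend on $\tau$. The label $r$ at which the last kernel $\pi_r$ is applied obeys the same moment bound.

Given two starting points $\tau$ and $\tau'$, choose $n$ so large that all these moments are at most $C+1$. By \eqref{log}, $|u_0(\tau)-u_0(\tau')|$ is then bounded by a constant independent of $\tau$, $\tau'$ and the scaling limit. So the supremum $\Omega$ of the oscillation of $u$ over all scaling limits is finite.

For both starting points, the last label lies in a fixed bounded interval with probability at least $\frac12$. By the lower bound on $\pi_r$, both laws of $Z_n$ dominate $\epsilon$ times the uniform law on $[0,1]$, for a fixed $\epsilon>0$. As in Doeblin's coupling argument, this common part cancels in \eqref{chain}, leaving $|u_0(\tau)-u_0(\tau')|\le(1-\epsilon)\Omega$. Hence $\Omega=0$.

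So $u$ is constant in every scaling limit. By Lemma~\ref{average} and \eqref{inherit}, $\kappa^-$ is constant and equal to $u$. Then \eqref{lnQ} gives $Q=\frac32$ for all outgoing particles at all times. Constancy of $u$ means $\dot A=\frac12A^{-1/2}$, that is $A=R_*^2$. The equation $Q=\frac32$ reads
\[
3y^2\,\partial_sy=(1-y)^2(2+y),\qquad y=0\ \text{ at }s=\sigma,
\]
that is $T_*(y)=e^{\sigma-s}$. Conservation of volume then gives $te^{-\sigma}=n_*$. There is thus only one scaling limit. Taking $s_n=\ln t_n$ for an arbitrary sequence $t_n\to\infty$ proves (ii).

\paragraph{\textbf{Necessity.}}
We now drop \eqref{G}, assume (i), and deduce (ii) and (iii). By the Lifshitz-Slyozov argument $\theta R_*\to\frac32$. For fixed $\epsilon\in(0,1)$ and late times, \eqref{scaled} shows that $p$ can cross the levels $1\pm\epsilon$ only downwards, and that a particle below $1-\epsilon$ vanishes within a bounded $\tau$-time. Every particle does vanish, since $v(t,s)\le\langle V\rangle e^s$.

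\paragraph{From the mean radius to the profile.}
Let $p_*$ solve $p_*'=-X(p_*)$ with $p_*(0)=0$, so that $T_*(\sqrt{p_*(x)})=e^{-x}$. A particle which vanishes at time $\tau+x$ has $p(\tau)=p_*(x)+o(1)$, uniformly for bounded $x$. Conservation of volume therefore bounds $n(\tau)=tN(t)$. Since $v\le C(V+t)$, the particles which outlive $\tau+x$ carry a volume at most $Ce^{-x}+o(1)$ at time $\tau$. Hence
\[
\frac34\int_0^\infty n(\tau+x)\,e^{-x}\,(p_*^{3/2})'(x)\,dx\longrightarrow\langle V\rangle.
\]
With $y=\sqrt{p_*}$ we have $(p_*^{3/2})'=(1-y)^2(2+y)$. So the kernel is positive, integrable and strictly decreasing on $(0,\infty)$. Its sine transform is positive at positive frequencies, and its Fourier transform has no real zero.

For a bounded function and such a kernel, Wiener's Tauberian theorem \cite{BGT} extends the convergence to averages against every integrable kernel. So the averages of $n$ over $[\tau,\tau+\epsilon]$ tend to $n_*$. As $e^{-\tau}n$ is monotone, $n\to n_*$. Thus particle $s$ vanishes at $\tau=s+\ln n_*+o(1)$, and (ii) follows.

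\paragraph{From the profile to the tail.}
Fix $x_0\ge1$ and $B>10x_0$, and consider the particles $s+x$ with $|x|\le B$ between the times
\[
\tau_1=\phi(s)+D,\qquad\tau_2=s+\ln n_*-D.
\]
We let $s\to\infty$, then $D\to\infty$, then $B\to\infty$. By \eqref{M2}, $\tau_1<\tau_2$ and $r=\phi(s+x)-\phi(s)$ is bounded in terms of $B$.

At time $\tau_2$ the position $p$ of particle $s+x$ tends to $p_*(D+x)$. At time $\tau_1$ its position is a function of $r$ which converges, locally in $C^1$, to $p^*(D-r)$. Here $p^*$ is the trajectory of unit initial volume in the field $\theta=3/(2R_*)$. It solves $p'=X(p)$ and decreases from $\infty$ to $1$. Since $X'(1)=0$, the functions $\ln p_*'$ and $\ln|(p^*)'|$ become constant on bounded windows around $D$ as $D\to\infty$. So the position at $\tau_2$ is asymptotically affine in $x$, and the position at $\tau_1$ is asymptotically affine in $r$. In between, all these particles stay in $[\frac12,2]$.

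Let $\Gamma_\tau$ map the position at $\tau_2$ back to the position at $\tau$, on the interval spanned by these particles. Let $\ell$ be the length of that interval and $\eta=\Gamma_{\tau_1}''/\Gamma_{\tau_1}'$. Differentiating \eqref{scaled} gives
\[
\eta=-\int_{\tau_1}^{\tau_2}X''(\Gamma_\tau)\,\Gamma_\tau'\,d\tau\ge0,\qquad\eta'-\frac{\eta^2}2=-\int_{\tau_1}^{\tau_2}X'''(\Gamma_\tau)\,\Gamma_\tau'^2\,d\tau.
\]
Each $\Gamma_\tau$ is increasing and convex with values in $[\frac12,2]$, so $\Gamma_\tau'\le6/\ell$ on the first three quarters of the interval. As $X'''\le-5X''$ on $[\frac12,2]$, we have $\eta'\ge\eta^2/2-30\eta/\ell$ there. This forces $\eta\le120/\ell$ on the first two thirds, since otherwise $\eta$ would blow up within a distance $\ell/30$.

The particles with $|x|\le x_0$ occupy a central subinterval of length $(x_0/B+o(1))\ell$, on which $\ln\Gamma_{\tau_1}'$ therefore varies by $O(x_0/B)$. Taking the three limits gives
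\[
\frac{\phi(s+x)-\phi(s)}{\phi(s+1)-\phi(s)}\longrightarrow x\qquad(|x|\le x_0).
\]
This is \eqref{G}, and the proof of the theorem is complete.\hfill$\square$

\paragraph{\textbf{Examples.}}
The criterion is easy to apply.
\begin{itemize}
\item \textit{Power laws.} The Pareto tails $T(v)=v^{-\alpha}$ with $\alpha>1$, or radius exponent greater than $3$, all converge to the same law \eqref{LSW}, with $\bar R^3\sim2t/9$.
\item \textit{Drifting exponents.} If $\phi'(s)=\frac12+\frac14\sin\ln s$ for large $s$, then \eqref{M} and \eqref{G} hold and the solution converges. Yet $V$ is in no max-domain of attraction, since the ratio of consecutive unit increments of $e^\phi$ has no limit.
\item \textit{Log-periodic tails.} Let $T(v)=v^{-\alpha}(1+\epsilon\sin\ln v)$ for large $v$, with $\alpha>1$ and any sufficiently small $\epsilon\ne0$. Then \eqref{M} holds with $\lambda=e^{2\pi}$. But $\phi(s)-s/\alpha$ is eventually periodic and not constant, so \eqref{G} fails. Not even $\bar R/t^{1/3}$ has a finite positive limit. The leading asymptotics of $\ln T$ thus do not decide the outcome.
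\end{itemize}

\paragraph{\textbf{Conclusion.}}
Among unbounded populations with the margin \eqref{M}, the domain of attraction of the LSW law is an extreme-value domain, namely the Gumbel domain for the logarithm of size. This makes the analogy of \cite{SY,S} precise for such populations, and it also shows where the three theories part. Extremes remember a power-law exponent, selection blows up, and ripening erases the exponent. It does so because each epoch is an average over its parent, stretched in logarithmic time.

The margin is what makes the chain \eqref{chain} contract, and we have not removed it. Tails such as $v^{-1}(\ln v)^{-2}$ have finite volume but no asymptotic stretching, and the theorem does not cover them. The proof also gives no rate of convergence. Both questions are left open.

\end{document}
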